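\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,hyperref}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Ss}{\Sigma^*}
\newcommand{\Sh}{\widehat{\Sigma}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Lq}[1]{\|#1\|_{L^q}}

\begin{document}

\begin{center}
{\bf\LARGE Minimax Shape Estimation for Elliptical Distributions\\[4pt] Under Wasserstein Contamination}

\vspace*{.2in}
Claude. Autonomous unpublished manuscript
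\end{center}

\begin{abstract}
Under Wasserstein contamination of radius $\epsilon$, the W-GAN of Liu and Loh estimates the scatter matrix of a $p$-dimensional elliptical distribution from $n$ samples with error of order $\sqrt{p/n}+\epsilon$. We determine how far this rate can be improved for the shape matrix (the scatter matrix scaled to trace $p$), in spectral norm, when its eigenvalues are bounded above and below. We prove a lower bound for every Gaussian scale mixture and a matching upper bound that holds for every radial law. The term $\epsilon$ is not always necessary. For Gaussian scale mixtures, consistent estimation under Wasserstein-$q$ contamination of fixed radius is possible exactly when the $q$th moment is infinite. For the multivariate Cauchy distribution and $q=1$, the minimax rate is $\sqrt{p/n}+\epsilon/\log(2+\epsilon\sqrt{n/p})$, capped at one, whereas the W-GAN with a fixed discriminator class is inconsistent. We also find the minimax rate when outliers are added and, for sufficiently heavy-tailed $t$-distributions in fixed dimension, the exact iterated-logarithm cost of not knowing $\epsilon$.
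\end{abstract}

\section{Introduction}

Minimax rates in robust statistics usually have two terms. One is the rate for clean data. The other depends on the contamination level and does not decrease with the sample size. Under Huber contamination of proportion $\eta$, for example, a Gaussian covariance matrix can be estimated at rate $\sqrt{p/n}+\eta$, and this rate extends to elliptical distributions with very heavy tails \cite{CGR,GYZ}.

Liu and Loh \cite{LL} developed a parallel theory for data whose distribution is within Wasserstein-1 distance $\epsilon$ of the model. They showed that a Wasserstein generative adversarial network (W-GAN) estimates a Gaussian covariance matrix at the optimal rate $\sqrt{p/n}+\epsilon$. For the scatter matrix of an elliptical distribution they gave the same upper bound, but no corresponding lower bound.

We show that the Gaussian rate does not describe the elliptical case. Changing the shape of an elliptical distribution displaces each point by an amount proportional to its norm. An adversary with a finite transport budget can therefore disguise the center of a heavy-tailed distribution, but not its whole tail, and a larger sample reaches further into the tail.

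Our main result quantifies this effect. We estimate the scatter matrix normalized to have trace $p$, and assume that its eigenvalues lie in $[1/M,M]$. The adversary has a Wasserstein-$q$ budget $\epsilon$ and a total variation budget $\eta$, so the model of \cite{LL} is the case $q=1$, $\eta=0$. Let $m(\alpha)$ be the $L^q$ norm of the radial variable after it is capped at its upper $\alpha$-quantile. For every Gaussian scale mixture, the minimax rate in spectral norm is
\[
1\wedge\inf_{0<\alpha<1}\left\{\sqrt{\frac{p}{n\alpha}}+\frac{\eta}{\alpha}+\frac{\epsilon}{m(\alpha)}\right\},
\]
up to constants depending only on $M$ and $q$. The upper bound holds for all radial laws. For the multivariate $t$-distribution with $\nu$ degrees of freedom, in the model of \cite{LL}, the rate is the minimum of one and
\begin{equation}\label{eq:intro}
\sqrt{\frac pn}+
\begin{cases}
\epsilon, & \nu>1,\\
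\epsilon\big/\log\big(2+\epsilon\sqrt{n/p}\big), & \nu=1,\\
\epsilon^{\frac{\nu}{2-\nu}}\,(p/n)^{\frac{1-\nu}{2-\nu}}, & \nu<1,
\end{cases}
\end{equation}
with constants also depending on $\nu$.

For $\nu\le1$, neither of the two general tools of \cite{LL} gives this rate. The modulus of continuity is zero, so their lower bound yields only $\sqrt{p/n}$. The W-GAN with a fixed discriminator class retains an error of order $\epsilon\wedge 1$, and we prove that this is forced by its resistance to outliers.

Section~\ref{sec:back} describes the model, our estimator, and earlier work. Sections~\ref{sec:upper} and~\ref{sec:lower} state the general bounds, and Section~\ref{sec:t} evaluates them for $t$-distributions. Section~\ref{sec:adapt} treats unknown $\epsilon$, and Section~\ref{sec:gan} gives the lower bound for the W-GAN. Section~\ref{sec:disc} lists open questions. The main proofs are in the appendices.

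\textbf{Notation:} The symbol $\|\cdot\|_2$ stands for the Euclidean or spectral norm, $\|\cdot\|_F$ for the Frobenius norm, and $\Lq{V}=(\E|V|^q)^{1/q}$. For $x\in\R^p$, set $R(x)=\|x\|_2/\sqrt p$. We abbreviate $\int f\,dP$ to $Pf$ and $\min\{a,b\}$ to $a\wedge b$. Unless stated otherwise, the constants $c,C$ and those hidden in $\lesssim$ and $\asymp$ depend only on $M$ and $q$, and on $\nu$ in statements about $t$-distributions. Results of \cite{LL} are numbered as in the January 2021 arXiv version.

\section{Background}\label{sec:back}

\subsection{Robust estimation model}

Fix $n,p\ge2$, $q\in[1,\infty)$ and $M\ge2$. The parameter space consists of the \emph{shape matrices}
\[
\Theta=\{\Sigma:\ \tr\Sigma=p,\ \ M^{-1}I\preceq\Sigma\preceq MI\}.
\]
For a probability law $H$ on $(0,\infty)$, let $\cE(\Sigma,H)$ be the distribution of $\xi\Sigma^{1/2}Y$, where $\xi\sim H$ and $Y$ is independent of $\xi$ and uniform on the sphere of radius $\sqrt p$. We call $H$ the radial law.

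The \emph{Gaussian scale mixture} with mixing law $G$ on $(0,\infty)$ is the distribution of $\zeta\Sigma^{1/2}Z$, where $\zeta\sim G$ and $Z\sim\mathcal N(0,I)$ are independent. It equals $\cE(\Sigma,G^\sharp)$, where $G^\sharp$ is the law of $\zeta R(Z)$.

The distance $W_q(P,Q)\in[0,\infty]$ is the minimum of $(\E\|X-X'\|_2^q)^{1/q}$ over couplings of $P$ and $Q$. It is defined without moment assumptions. We observe i.i.d.\ samples $X_1,\dots,X_n$ from a member of
\[
\cP_{\epsilon,\eta}(\Ss,H)=\big\{P:\ W_q(\cE(\Ss,H),\widetilde P)\le\epsilon\ \text{ and }\ \TV(\widetilde P,P)\le\eta\ \text{ for some }\widetilde P\big\},
\]
where $\epsilon,\eta\in[0,\infty)$.

\begin{remark}
Some normalization is needed, because a scalar can be moved between $\xi$ and $\Sigma^{1/2}$. Liu and Loh instead require $\E(|S|\wedge1)=c_0$, where $S=\xi Y_1$ and $c_0=\E(|Z_1|\wedge1)$. Under that convention the overall scale cannot be estimated uniformly over radial laws, even from clean data. To see this, let $X=\zeta Z$, where $\zeta=a$ with probability $\pi$ and $\zeta=1/a$ otherwise. For each fixed $\sigma>0$, the value of $\pi$ that makes the scatter matrix equal to $\sigma^2I$ tends to $c_0$ as $a\to\infty$. Distributions with different scales can thus be arbitrarily close in total variation, and the constant in \cite[Theorem 14]{LL} must depend on the radial law. The shape matrix avoids this difficulty and still determines all correlations and principal directions.
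\end{remark}

\begin{definition}
For $\xi\sim H$ and $0<\alpha<1$, define the upper quantile and the Winsorized moment by
\[
r_H(\alpha)=\sup\{r:\PP(\xi\ge r)\ge\alpha\},\qquad m_H(\alpha)=\Lq{\xi\wedge r_H(\alpha)},
\]
and set
\begin{equation}\label{eq:rho}
\rho_H=1\wedge\inf_{0<\alpha<1}\left\{\sqrt{\frac{p}{n\alpha}}+\frac\eta\alpha+\frac{\epsilon}{m_H(\alpha)}\right\}.
\end{equation}
\end{definition}

Both $r_H$ and $m_H$ are nonincreasing, and $m_H(\alpha)\uparrow\Lq{\xi}$ as $\alpha\downarrow0$. We have $\PP(\xi>r_H(\alpha))\le\alpha\le\PP(\xi\ge r_H(\alpha))$. If $T$ is uniform on $(0,1)$, then $r_H(T)\sim H$.

\subsection{Robust objective and estimator}

The W-GAN of \cite{LL} selects, from a family of elliptical distributions $Q$, a minimizer of
\begin{equation}\label{eq:wgan}
\sup_{f\in\mathcal D_e(B,L)}|P_nf-Qf|,
\end{equation}
where $P_n$ is the empirical distribution. The class $\mathcal D_e(B,L)$ consists of networks with $L$ layers. First-layer units have the form $2\min\{(w^Tx+b)_+,1\}$ with $\|w\|_2\le B$. They are followed by ReLU layers and a linear output, and each of these later units has no bias and a weight vector of $\ell_1$-norm at most one.

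We keep the min-max form but change the discriminators in two ways. They saturate at a radius chosen in the tail of the data, and they have mean zero under every elliptical distribution with the candidate shape. The radial law therefore does not have to be fitted.

For $\Sigma\in\Theta$ and a unit vector $u$, put $w=\Sigma u/(u^T\Sigma u)$ and $\Pi=I-wu^T$. For a unit vector $v\perp w$ and $r\ge0$, define
\begin{equation}\label{eq:disc}
g(x)=\sgn(u^Tx)\sgn(v^Tx)\min\{|u^Tx|,\,|v^Tx|,\,R(\Pi x),\,r\},\qquad f=\sgn(g)|g|^q.
\end{equation}
Let $\cF(\Sigma,r)$ be the set of these functions $f$ as $u$ and $v$ vary.

Given $\alpha\in(0,1)$, let $n_1=\lfloor n/2\rfloor$, and let $\widehat r$ be the $\lceil n_1\alpha/4\rceil$th largest of $R(X_1),\dots,R(X_{n_1})$. Write $P_n'$ for the empirical distribution of the remaining observations. Our estimator is
\begin{equation}\label{eq:est}
\Sh_\alpha\in\argmin_{\Sigma\in\Theta}\ \sup_{f\in\cF(\Sigma,\widehat r)}|P_n'f|.
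\end{equation}
The objective is continuous on the compact set $\Theta$, so a minimizer exists.

\subsection{Related work}

The closest results are \cite[Theorems 10 and 14]{LL}, which give the Gaussian lower bound and the elliptical upper bound. Zhu, Jiao and Steinhardt \cite{ZJS} estimate second moments under $W_1$ contamination over classes with bounded higher moments. Their bounds become worse as the tails become heavier. Chao and Dobriban \cite{CD} find minimax risks under Wasserstein contamination for location, regression and density estimation, assuming finite moments of the order of the transport cost.

Transport and outlier contamination are combined by Nietert, Goldfeld and Shafiee \cite{NGS} and by Pittas and Pensia \cite{PP}. In their results on mean estimation and distribution learning, the two contributions to the error add. Elliptical scatter estimation under outliers alone is studied in \cite{CGR,GYZ}.

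Several of our ingredients are classical. Estimating shape without modeling the radial law goes back to Tyler \cite{Tyler}, and \eqref{eq:disc} is a continuous, weighted version of the quadrant statistic \cite{Blom}. The analysis of \eqref{eq:est} follows the minimum distance argument of Donoho and Liu \cite{DL}, as does that of \cite{LL}.

The choice of $\alpha$ resembles the choice of the number of order statistics in tail index estimation, where lower bounds are also proved by modifying only the tail \cite{HW}. An iterated-logarithm cost of adaptation is known in that problem \cite{CK,BT} and in adaptive testing \cite{Spok}. Section~\ref{sec:adapt} uses the multiscale idea of those papers together with Lepski's method \cite{Lepski}.

\section{A general upper bound}\label{sec:upper}

The estimator \eqref{eq:est} does not use $H$, $\epsilon$ or $\eta$. Its error obeys the following bound.

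\begin{theorem}\label{thm:upper}
There is a constant $C_1\ge M$, depending only on $M$ and $q$, with the following property. Let $H$ be any law on $(0,\infty)$, let $\Ss\in\Theta$, and let $X_i\stackrel{i.i.d.}{\sim}P\in\cP_{\epsilon,\eta}(\Ss,H)$. For all $\alpha\in(0,1)$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\Sh_\alpha-\Ss\|_2\le C_1\left(\sqrt{\frac{p+t}{n\alpha}}+\frac\eta\alpha+\frac{\epsilon}{m_H(\alpha)}\right).
\]
\end{theorem}

Appendix~\ref{app:upper} gives the proof. For $q=1$, the discriminators have a Lipschitz constant that does not depend on $r$, so transport changes their means by $O(\epsilon)$. A shape error of size $\delta$ changes the mean of some discriminator by at least $c\,\delta\,\E(\xi\wedge r)$. Increasing $r$ thus reduces the effect of transport, at the cost of relying on fewer observations.

\section{A general lower bound}\label{sec:lower}

No estimator can improve on the best choice of $\alpha$, even if it knows the mixing law and both contamination levels.

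\begin{theorem}\label{thm:lower}
For every law $G$ on $(0,\infty)$ and all $\epsilon,\eta\ge0$,
\[
\inf_{\Sh}\ \sup_{\Ss\in\Theta,\ P\in\cP_{\epsilon,\eta}(\Ss,G^\sharp)}\PP\left(\|\Sh-\Ss\|_2\ge\frac{\rho_G}{80\sqrt q}\right)\ge\frac12.
\]
\end{theorem}

The proof, in Appendix~\ref{app:lower}, uses distributions that have the true shape on the outer $\alpha$-fraction of the mixture and are spherical on the rest.

To compare the two theorems, let $\zeta\sim G$, and let $\cH(G)$ be the set of laws of positive variables $\xi$ with
\[
\PP(\xi\ge s/2)\ge\tfrac14\,\PP(\zeta\ge s)\qquad\text{for all }s>0.
\]
These are the laws with tails at least as heavy as those of $G$, up to constants. The class contains $G$. It also contains $G^\sharp$, since the Paley--Zygmund inequality gives $\PP(R(Z)\ge\frac12)\ge\frac9{16}\cdot\frac p{p+2}\ge\frac14$. If $H\in\cH(G)$, then $r_H(\alpha/4)\ge r_G(\alpha)/2$, and integrating the tail inequality gives
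\begin{equation}\label{eq:compare}
m_H(\alpha/4)\ge m_G(\alpha)/8,\qquad\text{so that}\qquad\rho_H\le8\rho_G.
\end{equation}

We call $\rho$ the \emph{minimax rate} if some estimator has error at most $C\rho$ with probability at least $1-e^{-p}$ throughout the model, and every estimator has error at least $c\rho$ with worst-case probability at least $\frac12$. Theorem~\ref{thm:upper} with $t=p$, Theorem~\ref{thm:lower} and \eqref{eq:compare} give the following.

\begin{corollary}\label{cor:rate}
For every law $G$ on $(0,\infty)$, the minimax rate over $\Theta$ is $\rho_G$. This holds both when the radial law is known to be $G^\sharp$ and when it is an unknown member of $\cH(G)$. If $\eta=0$, $\epsilon>0$ is fixed and $p/n\to0$, the rate tends to zero if and only if $\E\zeta^q=\infty$.
\end{corollary}

The last assertion holds because $m_G(\alpha)\uparrow\Lq\zeta$. The two theorems and \eqref{eq:compare} also show that $\rho_{G^\sharp}\asymp\rho_G$, so the rate can be computed from either the radial law or the mixing law.

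\begin{remark}
The general lower bound in \cite[Theorem 3]{LL} is the larger of the clean rate and the modulus of continuity, which is the largest parameter distance between two model distributions within Wasserstein distance $\epsilon$. When $\E\zeta^q=\infty$, consistency shows that distinct members of $\{\cE(\Sigma,G^\sharp):\Sigma\in\Theta\}$ are infinitely far apart. The modulus is then zero. By \eqref{eq:intro}, the resulting bound can be too small by a power of $n/p$.
\end{remark}

\begin{remark}
An unknown center does not change the rate. The differences $X_{2i}-X_{2i-1}$ are contaminated at levels $(2\epsilon,2\eta)$, and their clean distribution is centered and elliptical with shape $\Ss$. Its radial variable $R(\xi Y-\xi'Y')$ is at least $\xi$ whenever $Y^TY'\le0$, so its law belongs to $\cH(H)$. The center itself cannot be estimated with error of smaller order than $\epsilon$, since the adversary can translate the data. Thus the shape may be consistently estimable even though the center is not.
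\end{remark}

\section{Multivariate $t$-distributions}\label{sec:t}

The $t_\nu$-distribution is the Gaussian scale mixture with $\zeta=(\nu/\chi^2_\nu)^{1/2}$. The case $\nu=1$ is the Cauchy distribution. For $\nu<q$, define
\[
\beta=\frac1\nu-\frac1q,\qquad\gamma=\frac1{1+2\beta}.
\]

\begin{theorem}\label{thm:t}
Let $\nu>0$ and $s_0=\sqrt{p/n}+\eta$. The minimax rate over $\Theta$ in the $t_\nu$ model is the minimum of one and
\[
s_0+
\begin{cases}
\epsilon, & \nu>q,\\
\epsilon\big/\log^{1/q}(2+\epsilon/s_0), & \nu=q,\\
\epsilon^\gamma(p/n)^{\frac{1-\gamma}2}+\epsilon^{\frac1{1+\beta}}\eta^{\frac\beta{1+\beta}}, & \nu<q.
\end{cases}
\]
When $\nu$ is known, the same rate holds for the full scatter matrix, that is, after the constraint $\tr\Sigma=p$ is removed from $\Theta$.
\end{theorem}

See Appendix~\ref{app:t} for the proof. Setting $q=1$ and $\eta=0$ gives \eqref{eq:intro}.

\begin{remark}
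The effects of the two kinds of contamination do not add. Take $q=1$ and $\nu=\frac12$, and let $n\to\infty$. Transport alone causes no error, and outliers alone cause error of order $\eta$. For $\eta\le\epsilon\le1$, the two together cause error of order $\sqrt{\epsilon\eta}$.
\end{remark}

\section{Unknown contamination radius}\label{sec:adapt}

In the Gaussian model, the W-GAN is optimal without knowing $\epsilon$. Here the best $\alpha$ depends on both $\epsilon$ and $H$, so we ask what is lost when it is chosen from the data.

\subsection{Upper bound}

\begin{theorem}\label{thm:adaptup}
Given $M$, $q$, $\eta$ and $t\ge1$, there is an estimator $\Sh$ that uses neither $\epsilon$ nor $H$ and has the following property. Under the assumptions of Theorem~\ref{thm:upper}, with probability at least $1-e^{-t}$,
\[
\|\Sh-\Ss\|_2\lesssim1\wedge\inf_{0<\alpha<1}\left\{\sqrt{\frac{p+t+\log\log(4/\alpha)}{n\alpha}}+\frac\eta\alpha+\frac\epsilon{m_H(\alpha)}\right\}.
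\]
\end{theorem}

The estimator is constructed in Appendix~\ref{app:adaptup}. Values $\alpha<1/n$ make the expression in braces exceed one. Hence, with $t=p$, adaptation costs only a constant factor whenever $p\ge\log\log n$, for every radial law. For $t_\nu$ with $\nu<q$ and $\eta=0$, the error in any dimension is at most of order
\begin{equation}\label{eq:adaptt}
\sqrt{\frac pn}+\epsilon^\gamma\left(\frac{p+\log\log(4n)}n\right)^{\frac{1-\gamma}2}.
\end{equation}

\subsection{Lower bound}

The iterated logarithm in \eqref{eq:adaptt} is unavoidable for any estimator that is close to optimal on clean data.

\begin{theorem}\label{thm:adaptlow}
Consider the $t_\nu$ model with $\nu<q$, and let $G$ be its mixing law. There are $c>0$ and $n_0$, depending only on $\nu$ and $q$, such that the following holds for $n\ge n_0$. Suppose that $\|\Sh-I\|_2\le(\log n)/\sqrt n$ with probability at least $\frac34$ on clean data with shape $I$. Then there are $\epsilon\in[n^{-3/8},1]$, $\Ss\in\Theta$ and $P\in\cP_{\epsilon,0}(\Ss,G^\sharp)$ for which
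\[
\PP\left(\|\Sh-\Ss\|_2\ge c\,\epsilon^\gamma\Big(\frac{\log\log n}n\Big)^{\frac{1-\gamma}2}\right)\ge\frac12.
\]
\end{theorem}

Appendix~\ref{app:adaptlow} gives the proof. For fixed $p$, at confidence level $\frac34$, the worst-case cost of not knowing $\epsilon$ is therefore a factor of exact order $(\log\log n)^{(1-\gamma)/2}$.

\section{A lower bound for the W-GAN}\label{sec:gan}

Theorem~\ref{thm:upper} trades the coefficient $1/\alpha$ of $\eta$ against the coefficient $1/m_H(\alpha)$ of $\epsilon$. These play the roles of Hampel's gross-error and local-shift sensitivities \cite{Hampel}. Every estimator faces the same trade-off.

\begin{theorem}\label{thm:trade}
Let $G$ be a law on $(0,\infty)$, let $P_I=\cE(I,G^\sharp)$, and let $K\ge1$, $s\ge0$ and $\omega\in(0,1)$. Suppose that for i.i.d.\ data from any distribution $P$, an estimator satisfies
\[
\|\Sh-I\|_2\wedge1\le K\cdot\TV(P,P_I)+s
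\]
with probability at least $1-\omega$. Then for every $\epsilon>0$ there are $\Ss\in\Theta$ and $P\in\cP_{\epsilon,0}(\Ss,G^\sharp)$ such that, with probability at least $1-\omega$,
\[
\|\Sh-\Ss\|_2\ge\frac14\min\left\{\frac12,\ \frac{\epsilon}{\sqrt q\,m_G(1/(2K))}\right\}-s.
\]
\end{theorem}

The discriminators in \eqref{eq:wgan} are bounded, so the W-GAN satisfies this hypothesis with a fixed $K$.

\begin{corollary}\label{cor:gan}
Fix $G$, $B>0$ and $L$. Minimize \eqref{eq:wgan} over any family of centered elliptical distributions with positive definite scatter that contains $\{\cE(\Sigma,G^\sharp):\Sigma\in\Theta\}$. Let $\Sh$ be the scatter matrix of a minimizer, scaled to trace $p$. For every $\epsilon>0$ there are $\Ss\in\Theta$ and $P\in\cP_{\epsilon,0}(\Ss,G^\sharp)$ such that, for all $n$ and all $t\ge1$, with probability at least $1-e^{-t}$,
\[
\|\Sh-\Ss\|_2\ge c(\epsilon\wedge1)-C\left(2^L\sqrt{\frac pn}+\sqrt{\frac tn}\right).
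\]
Here $c,C>0$ depend only on $G$, $B$ and $q$.
\end{corollary}

Both results are proved in Appendix~\ref{app:gan}. The term $\epsilon$ in the bound of \cite{LL} is thus sharp for their estimator, but that estimator is not minimax optimal when $\E\zeta=\infty$. The corollary concerns a fixed $B$, as prescribed in \cite{LL}. It does not rule out improvements from tuning $B$ to $n$ and $\epsilon$.

\section{Discussion and future work}\label{sec:disc}

For Gaussian scale mixtures, the Winsorized moments of the mixing law determine the minimax rate of shape estimation. When the $q$th moment is infinite, Wasserstein-$q$ contamination slows convergence but does not prevent it.

Our results are statistical, and we have not shown that \eqref{eq:est} can be computed in polynomial time. Our lower bound covers every Gaussian scale mixture and every class $\cH(G)$. It does not cover each individual radial law when that law is known, since a law with atoms can reveal the shape exactly from clean data. The rates in that setting, the dependence on $M$, and the analogous questions for sparse shape matrices and for regression with heavy-tailed covariates remain open.

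\appendix

\section{General upper and lower bounds}

\subsection{Properties of the discriminators}

Write $\cF(r)=\bigcup_{\Sigma\in\Theta}\cF(\Sigma,r)$.

\begin{lemma}\label{lem:basic}
The function $g$ in \eqref{eq:disc} is $2M$-Lipschitz, and $|g|\le2M(R\wedge r)$. Every $f\in\cF(\Sigma,r)$ has mean zero under $\cE(\Sigma,H)$, for every $H$.
\end{lemma}

\begin{proof}
Since $\|\Sigma u\|_2^2\le Mu^T\Sigma u$, we have $\|w\|_2\le M$ and $\|\Pi\|_2\le2M$. This gives the bound on $|g|$ and shows that $|g|$ is $2M$-Lipschitz. If $g(x)$ and $g(y)$ have opposite signs, then $g$ vanishes somewhere on the segment between $x$ and $y$. In that case $|g(x)|+|g(y)|\le2M\|x-y\|_2$, so $g$ is also $2M$-Lipschitz.

The reflection $J=I-2wu^T$ satisfies $J\Sigma J^T=\Sigma$, so it preserves $\cE(\Sigma,H)$. Moreover $u^TJ=-u^T$, $v^TJ=v^T$ and $\Pi J=\Pi$. Hence $f(Jx)=-f(x)$, and the bounded function $f$ has mean zero.
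\end{proof}

\begin{lemma}\label{lem:conc}
Let $P_N$ be the empirical distribution of $N$ i.i.d.\ samples from any distribution $P$. For fixed $r>0$ and $t\ge1$, with probability at least $1-e^{-t}$,
\[
\sup_{f\in\cF(r)}|P_Nf-Pf|\lesssim\sqrt{\frac{(p+t)\,P(R\wedge r)^{2q}}N}+\frac{r^qt}N.
\]
\end{lemma}

\begin{proof}
A class of sets with $k$ real parameters, defined by a Boolean formula in $j$ polynomial inequalities of degree at most $d$, has VC dimension at most $2k\log_2(8edj)$ \cite[Theorem 2.2]{GJ}. The condition $y<g(x)$ has this form, with the $3p$ parameters $(u,v,w)$ and with $j$ and $d$ absolute constants. Since $f$ is a fixed increasing function of $g$, the subgraphs of $\cF(r)$ have VC dimension $V=O(p)$.

For a class with subgraph dimension $V$ and envelope $F\le b$, the supremum is at most an absolute constant times $\sqrt{(V+t)PF^2/N}+bt/N$, with probability at least $1-e^{-t}$. This follows from the expectation bound in \cite[Theorems 2.6.7 and 2.14.1]{VW} and Bousquet's inequality \cite{Bous}. By Lemma~\ref{lem:basic}, we may take $F=(2M)^q(R\wedge r)^q$.
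\end{proof}

The next lemma shows that a wrong shape is detected, uniformly over radial laws and saturation radii.

\begin{lemma}\label{lem:signal}
Let $\Sigma,\Ss\in\Theta$, $r>0$ and $P^*=\cE(\Ss,H)$. Then
\[
\sup_{f\in\cF(\Sigma,r)}P^*f\ \gtrsim\ \|\Sigma-\Ss\|_2\ \E(\xi\wedge r)^q.
\]
\end{lemma}

\begin{proof}
\emph{Choice of directions.} Assume $\Sigma\ne\Ss$. Put $A=(\Ss)^{1/2}$ and $\Gamma=A^{-1}\Sigma A^{-1}$. Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $\Gamma$, with orthonormal eigenvectors $e_-$ and $e_+$. Since $\tr\Sigma=\tr\Ss$, we have $\lambda_-\le1\le\lambda_+\le M^2$. It follows that $\|\Sigma-\Ss\|_2\le M(\lambda_+-\lambda_-)$, and so
\[
\tau:=\frac{\lambda_+-\lambda_-}{\lambda_++\lambda_-}\in\left[\frac{\|\Sigma-\Ss\|_2}{2M^3},\,1\right].
\]
Let $a=(e_++e_-)/\sqrt2$ and $b_1=\Gamma a/\|\Gamma a\|_2$. The angle $\vartheta$ between $a$ and $b_1$ has tangent $\tau$. Thus $a=(b_1+\tau b_2)\cos\vartheta$ for a unit vector $b_2\perp b_1$, and $\cos\vartheta\ge1/\sqrt2$.

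Let $u$ and $v$ be the unit vectors in the directions $A^{-1}a$ and $A^{-1}b_2$. Then $w$ is proportional to $\Sigma A^{-1}a=A\Gamma a$, and hence to $Ab_1$. Therefore $v\perp w$, and $(u,v)$ defines a function $f\in\cF(\Sigma,r)$.

\emph{Symmetrization.} Let $X=\xi AY\sim P^*$. In this proof write $Y_j=b_j^TY$ and $Y_\perp=Y-Y_1b_1$. Then
\[
u^TX=\xi\sigma_1(Y_1+\tau Y_2),\qquad v^TX=\xi\sigma_2Y_2,
\]
with constants $\sigma_1\ge(2M)^{-1/2}$ and $\sigma_2\ge M^{-1/2}$. Because $\Pi Ab_1=0$, the vector $\Pi X$ depends only on $(\xi,Y_\perp)$. It has the form $\xi A(Y_\perp-zb_1)$ for a scalar $z$, so
\[
R(\Pi X)\ge\xi\sqrt{\frac{p-Y_1^2}{pM}}.
\]

Put $\ell=\min\{|v^TX|,R(\Pi X),r\}$ and $\varphi_\ell(y)=\sgn(y)(|y|\wedge\ell)^q$. Almost surely,
\[
f(X)=\varphi_\ell\big(\xi\sigma_1(\sgn(Y_2)Y_1+\tau|Y_2|)\big).
\]
Given $(\xi,Y_\perp)$, the value of $\ell$ is fixed and $Y_1$ is symmetric. Since $\varphi_\ell$ is odd,
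\begin{equation}\label{eq:sym}
P^*f=\E\Big[\varphi_\ell\big(\xi\sigma_1(Y_1+\tau|Y_2|)\big)-\varphi_\ell(\xi\sigma_1Y_1)\Big].
\end{equation}
The bracket is the integral of $q|y|^{q-1}\one\{|y|<\ell\}$ over an interval. It is therefore nonnegative, and nondecreasing in both $\ell$ and $|Y_2|$.

\emph{Lower bound on the integral.} We can write $Y_2=V\sqrt{(p-Y_1^2)/(p-1)}$, where $V$ is independent of $(\xi,Y_1)$ and is a coordinate of a uniform point on the sphere of radius $\sqrt{p-1}$ in $\R^{p-1}$. As $\E V^2=1$ and $\E V^4\le3$, the Paley--Zygmund inequality gives $\PP(|V|\ge\frac12)\ge\frac3{16}$. On the event $\{|Y_1|\le1,\ |V|\ge\frac12\}$,
\[
|Y_2|\ge\frac12\qquad\text{and}\qquad\ell\ge\ell_0:=\frac{\xi\wedge r}{2\sqrt M}.
\]
The density of $Y_1$ is proportional to $(1-y^2/p)^{(p-3)/2}$. On $[-1,1]$ it is positive and converges uniformly to the normal density as $p\to\infty$, so it is at least an absolute constant $c'>0$ there.

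Set $\psi(y)=\varphi_{\ell_0}(\xi\sigma_1y)$. The conditional expectation of the bracket in \eqref{eq:sym} given $\xi$ is at least $3c'/16$ times
\[
\int_{-1}^1\big(\psi(y+\tau/2)-\psi(y)\big)\,dy=\int_1^{1+\tau/2}\psi(y)\,dy-\int_{-1}^{-1+\tau/2}\psi(y)\,dy\ge\frac\tau2\,\ell_0^q.
\]
The last step uses $\xi\sigma_1\ge\ell_0$ and the fact that $\psi\le0$ on $[-1,0]$. Averaging over $\xi$ proves the lemma.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Write $m=m_H(\alpha)$. The diameter of $\Theta$ is at most $M$, so by taking $C_1$ large we may assume
\begin{equation}\label{eq:assume}
n\alpha\ge72(p+t),\qquad\eta\le\frac\alpha{16},\qquad\epsilon\le\frac m{8\sqrt M}.
\end{equation}
Let $P^*=\cE(\Ss,H)$, and let $\widetilde P$ be as in the definition of $\cP_{\epsilon,\eta}$. Take an optimal coupling of $X^*=\xi(\Ss)^{1/2}Y\sim P^*$ and $\widetilde X\sim\widetilde P$. Put $R^*=R(X^*)$ and $\widetilde R=R(\widetilde X)$. Then $\Lq{R^*-\widetilde R}\le\epsilon$ and $\xi/\sqrt M\le R^*\le\sqrt M\xi$.

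\emph{Step 1: the empirical quantile.} Represent $R(X_1),\dots,R(X_{n_1})$ as the upper quantile function of their common law, evaluated at independent uniform variables. Let $T$ be the $\lceil n_1\alpha/4\rceil$th smallest of these uniform variables. Then $P(R>\widehat r)\le T\le P(R\ge\widehat r)$. Binomial Chernoff bounds show that $T\in[\alpha/8,\alpha/2]$ except with probability $2e^{-n_1\alpha/24}\le e^{-t}/2$.

Condition on the first $n_1$ observations, assume that this event holds, and write $r=\widehat r$. Since $\TV(P,\widetilde P)\le\alpha/16$,
\begin{equation}\label{eq:quant}
\PP(\widetilde R\ge r)\ge\frac\alpha{16},\qquad\PP(\widetilde R>r)\le\frac{9\alpha}{16}.
\end{equation}

\emph{Step 2: the moment at radius $r$.} Contamination may move $r$ far from $r_H(\alpha)$, but the capped moment $\mu:=\Lq{\widetilde R\wedge r}$ remains large. Let $r_0=r_H(\alpha)$. Since $m^q\ge\alpha r_0^q$, the second inequality in \eqref{eq:quant} gives
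\[
\E\big[(\xi\wedge r_0)^q\one\{\widetilde R\le r\}\big]\ge m^q-\tfrac9{16}\alpha r_0^q\ge\tfrac7{16}m^q.
\]
Hence
\[
\tfrac7{16}m\le\sqrt M\,\Lq{R^*\one\{\widetilde R\le r\}}\le\sqrt M(\mu+\epsilon).
\]
Together with \eqref{eq:assume} and the first inequality in \eqref{eq:quant}, this gives
\begin{equation}\label{eq:mu}
\mu\ge\frac m{4\sqrt M}\ge2\epsilon,\qquad r^q\le\frac{16\mu^q}\alpha.
\end{equation}
In particular, $r>0$, $\ \mu/2\le\Lq{R^*\wedge r}\le3\mu/2$, and $\Lq{\xi\wedge r}\ge\mu/(2\sqrt M)$.

\emph{Step 3: the three errors.} Let $f\in\cF(r)$. By Lemma~\ref{lem:basic} and H\"older's inequality,
\begin{equation}\label{eq:e1}
|\widetilde Pf-P^*f|\le q(2M)^q\,\E\Big[\big((\widetilde R\wedge r)+(R^*\wedge r)\big)^{q-1}\|\widetilde X-X^*\|_2\Big]\lesssim\mu^{q-1}\epsilon.
\end{equation}
Since $|f|\le r^q$,
\begin{equation}\label{eq:e2}
|Pf-\widetilde Pf|\le2r^q\eta\le32\mu^q\eta/\alpha.
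\end{equation}
Finally, $P(R\wedge r)^{2q}\le r^q\mu^q+\eta r^{2q}\le32\mu^{2q}/\alpha$. Apply Lemma~\ref{lem:conc} to the second half of the sample, with $t+1$ in place of $t$. By \eqref{eq:assume}, except with probability $e^{-t}/2$,
\begin{equation}\label{eq:e3}
\sup_{f\in\cF(r)}|P_n'f-Pf|\lesssim\mu^q\sqrt{\frac{p+t}{n\alpha}}.
\end{equation}

\emph{Step 4: conclusion.} Let $\Delta=\sup_{f\in\cF(r)}|P_n'f-P^*f|$. By Lemma~\ref{lem:basic}, the objective in \eqref{eq:est} is at most $\Delta$ at $\Ss$, and hence at $\Sh_\alpha$. Thus $|P^*f|\le2\Delta$ for all $f\in\cF(\Sh_\alpha,r)$. Lemma~\ref{lem:signal} and Step 2 give $\|\Sh_\alpha-\Ss\|_2\lesssim\Delta/\mu^q$. The theorem follows from \eqref{eq:e1}--\eqref{eq:e3} and $\mu\gtrsim m$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

All our lower bounds use one construction. For a unit vector $v$ and $0<\delta\le\frac12$, put
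\[
D_v=vv^T-I/p,\qquad\Sigma_{v,\delta}=I+\delta D_v\in\Theta.
\]
Then $\|D_v\|_F\le1$ and $\|D_v\|_2\ge\frac12$. Let $T$ be uniform on $(0,1)$ and independent of $Z\sim\mathcal N(0,I)$. For $0<\alpha\le1$, let $Q_{v,\delta,\alpha}$ be the law of
\begin{equation}\label{eq:splice}
r_G(T)Z',\qquad\text{where}\quad Z'=\begin{cases}\Sigma_{v,\delta}^{1/2}Z,&T\le\alpha,\\ Z,&T>\alpha.\end{cases}
\end{equation}
Write $P_\Sigma=\cE(\Sigma,G^\sharp)$, and adopt the convention $m_G(1)=0$.

\begin{lemma}\label{lem:splice}
With $Q=Q_{v,\delta,\alpha}$ and $\Sigma=\Sigma_{v,\delta}$,
\[
W_q(Q,P_\Sigma)\le\sqrt q\,\delta\,m_G(\alpha),\qquad\KL(Q\|P_I)\le\frac{\alpha\delta^2}2,\qquad\TV(Q,P_I)\le\frac{\alpha\delta}2.
\]
\end{lemma}

\begin{proof}
Couple \eqref{eq:splice} with $r_G(T)\Sigma^{1/2}Z\sim P_\Sigma$. The distance between the two vectors is the product of the independent variables $r_G(T)\one\{T>\alpha\}$ and $\|(\Sigma^{1/2}-I)Z\|_2$. The first has $L^q$ norm at most $m_G(\alpha)$. The second has $L^q$ norm at most $\sqrt q\,\|\Sigma^{1/2}-I\|_F\le\sqrt q\,\delta$. This uses Jensen's inequality for $q\le2$, and Minkowski's inequality with $\Lq{Z_1}\le\sqrt q$ for $q\ge2$.

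Since $x-\log(1+x)\le x^2$ for $|x|\le\frac12$, we have $\KL(\mathcal N(0,\Sigma)\|\mathcal N(0,I))\le\delta^2/2$. By Pinsker's inequality, the total variation distance between these Gaussians is at most $\delta/2$. For the laws of $(T,Z')$ and $(T,Z)$, both quantities are multiplied by $\alpha$. The data processing inequality completes the proof.
\end{proof}

To prove the theorem, let $\rho=\rho_G$, $\delta=\rho/(20\sqrt q)$ and $s(\alpha)=\sqrt{p/(n\alpha)}+\eta/\alpha$. If $s(1)\ge\rho/2$, take $\alpha=1$. Otherwise choose $\alpha\in(0,1)$ with $s(\alpha)=\rho/2$, so that \eqref{eq:rho} gives $\epsilon/m_G(\alpha)\ge\rho/2$. In both cases $s(\alpha)\ge\rho/2$, and Lemma~\ref{lem:splice} gives
\[
W_q(Q_{v,\delta,\alpha},P_{\Sigma_{v,\delta}})\le\epsilon\qquad\text{for every }v.
\]

\emph{Case 1: $\eta/\alpha\ge\rho/4$.} Then $\TV(Q_{v,\delta,\alpha},P_I)\le\eta$, so $P_I$ is a permitted data distribution under both $I$ and $\Sigma_{v,\delta}$. These matrices are at least $\delta/2$ apart. For one of them, the error is at least $\delta/4$ with probability at least $\frac12$.

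\emph{Case 2: $\sqrt{p/(n\alpha)}\ge\rho/4$.} Then $n\KL(Q_{v,\delta,\alpha}\|P_I)\le p/50$. Start with six coplanar directions spaced by $30^\circ$, and extend them to a maximal set $v_1,\dots,v_N$ of unit vectors with $|v_i^Tv_j|\le\sqrt3/2$ for $i\ne j$. A cap $\{u:u^Tv\ge x\}$ has normalized measure at most $e^{-px^2/2}$ \cite[Lemma 2.2]{Ball}, so maximality gives $2N\ge e^{3p/8}$. As $N\ge6$, we get $\log N\ge p/4$.

The matrices $\Sigma_{v_i,\delta}$ are pairwise at least $\delta/2$ apart, because $\|v_iv_i^T-v_jv_j^T\|_2^2=1-(v_i^Tv_j)^2$. Apply Fano's inequality to the distributions $Q_{v_i,\delta,\alpha}^{\otimes n}$. For some $i$, the error is at least $\delta/4$ with probability at least
\[
1-\frac{p/50+\log2}{\log N}\ge1-\frac4{50}-\frac{\log2}{\log6}>\frac12.
\]
Since $\delta/4=\rho_G/(80\sqrt q)$, the theorem follows. \qed

\section{Proof of Theorem~\ref{thm:t}}\label{app:t}

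\emph{Shape.} By Corollary~\ref{cor:rate}, it suffices to evaluate $\rho_G$. We may assume $\epsilon>0$. Restricting \eqref{eq:rho} to $\alpha\le\frac12$ changes it by at most a factor of two.

We have $\PP(\zeta\ge r)=\PP(\chi_\nu^2\le\nu/r^2)\asymp r^{-\nu}$ for $r\ge1$, so $r_G(\alpha)\asymp\alpha^{-1/\nu}$ for $\alpha\le\frac12$. The identity $m_G(\alpha)^q=\alpha r_G(\alpha)^q+\int_\alpha^1r_G(y)^q\,dy$ then gives
\begin{equation}\label{eq:mt}
m_G(\alpha)\asymp\begin{cases}1,&\nu>q,\\ \log^{1/q}(1/\alpha),&\nu=q,\\ \alpha^{-\beta},&\nu<q.\end{cases}
\end{equation}
The infimum in \eqref{eq:rho} is always at least $s_0$, and the case $\nu>q$ is immediate.

For $\nu=q$, let $x=\epsilon/s_0$. If $x\le16$, the infimum and the claimed expression are both of order $s_0$. Suppose $x>16$. The first two terms in \eqref{eq:rho} sum to a value between $s_0/\sqrt\alpha$ and $s_0/\alpha$. Taking $\alpha=x^{-1/2}$ gives the upper bound $\epsilon x^{-1/2}+C\epsilon/\log^{1/q}x\lesssim\epsilon/\log^{1/q}x$. Conversely, if $\alpha\le x^{-2}$, the first two terms sum to at least $\epsilon$. If $\alpha>x^{-2}$, the third term is at least $c\epsilon/\log^{1/q}x$.

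For $\nu<q$, the increasing function $\epsilon\alpha^\beta$ meets $\sqrt{p/(n\alpha)}$ at $\alpha_1=(p/(n\epsilon^2))^\gamma$ and meets $\eta/\alpha$ at $\alpha_2=(\eta/\epsilon)^{1/(1+\beta)}$. The values $\epsilon\alpha_1^\beta$ and $\epsilon\alpha_2^\beta$ are the two terms in the theorem, and by monotonicity each bounds the infimum from below, up to a constant. For the upper bound, take $\alpha=\frac12\wedge\max\{\alpha_1,\alpha_2\}$, and note that $\epsilon\lesssim s_0$ when this equals $\frac12$.

\emph{Scale.} Now remove the trace constraint. The lower bound is inherited. The matrix $p\Ss/\tr\Ss$ is a shape matrix with $M^2$ in place of $M$, and this normalization rescales the radial variable by a factor in $[M^{-1/2},M^{1/2}]$. By Theorem~\ref{thm:upper}, it remains to estimate $\sigma^*=(\Ss_{11})^{1/2}$ at the stated rate.

Fix $\alpha\le\frac12$, and put $r=\alpha^{-1/\nu}$ and $m=m_G(\alpha)$. We may assume $\epsilon\le m$, $\eta\le\alpha$ and $t\le n\alpha$, since otherwise the bound below is trivial. Let $S$ be a univariate $t_\nu$ variable, and define
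\[
f(x)=(|x_1|\wedge r)^q,\qquad\Psi(\sigma)=\E(\sigma|S|\wedge r)^q.
\]
Then $\Psi'(\sigma)=q\sigma^{q-1}\E[|S|^q\one\{\sigma|S|<r\}]$. The density of $S$ at $y$ is of order $(1+|y|)^{-\nu-1}$, so $\Psi\asymp\Psi'\asymp m^q\gtrsim\alpha r^q$ on $[M^{-1/2},M^{1/2}]$.

As in \eqref{eq:e1} and \eqref{eq:e2}, we have $|Pf-\Psi(\sigma^*)|\lesssim m^{q-1}\epsilon+r^q\eta$. Consequently $Pf^2\le r^qPf\lesssim m^{2q}/\alpha$. Let $\widehat\sigma$ minimize $|P_nf-\Psi(\sigma)|$ over $[M^{-1/2},M^{1/2}]$. By Bernstein's inequality, with probability at least $1-e^{-t}$,
\[
|\widehat\sigma-\sigma^*|\lesssim\sqrt{\frac t{n\alpha}}+\frac\eta\alpha+\frac\epsilon m.
\]
Take $t=p+1$ for both the shape and the scale, optimize over $\alpha$, and rescale the shape estimate so that its first diagonal entry is $\widehat\sigma^2$. \qed

\section{Proofs for unknown contamination radius}

\subsection{Proof of Theorem~\ref{thm:adaptup}}\label{app:adaptup}

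For $k\ge1$, set
\[
\alpha_k=2^{-k},\qquad t_k=t+2\log(k+1),\qquad s_k=\sqrt{\frac{p+t_k}{n\alpha_k}}+\frac\eta{\alpha_k},\qquad b_k=\frac\epsilon{m_H(\alpha_k)}.
\]
Then $s_k\le s_{k+1}\le2s_k$, $s_k\to\infty$, and $b_k$ is nonincreasing. Define
\[
\mathcal B_k=\{\Sigma\in\Theta:\|\Sigma-\Sh_{\alpha_k}\|_2\le2C_1s_k\}.
\]
We have $\mathcal B_k=\Theta$ once $2^k\ge n$. Let $\widehat k$ be the smallest $k$ for which $\bigcap_{j\ge k}\mathcal B_j$ is nonempty, and let $\Sh$ be a point of that intersection. This rule uses neither $\epsilon$ nor $H$.

By Theorem~\ref{thm:upper} and a union bound, with probability at least $1-e^{-t}$ we have $\|\Sh_{\alpha_k}-\Ss\|_2\le C_1(s_k+b_k)$ for all $k$. Let $k^*$ be the smallest $k$ with $b_k\le s_k$. On this event, $\Ss\in\mathcal B_j$ for all $j\ge k^*$, so $\widehat k\le k^*$. Both $\Sh$ and $\Ss$ then lie in $\mathcal B_{k^*}$, and $\|\Sh-\Ss\|_2\le4C_1s_{k^*}$.

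For $k\ge k^*$, we have $s_{k^*}\le s_k$. For $k<k^*$, we have $s_{k^*}\le2s_{k^*-1}<2b_{k^*-1}\le2b_k$. The error is therefore at most $8C_1\inf_k(s_k+b_k)$, and it is also at most $M$. Given $\alpha$, choosing $k$ with $\alpha/2<\alpha_k\le\alpha$ proves the theorem.

To obtain \eqref{eq:adaptt}, use \eqref{eq:compare} and \eqref{eq:mt}, and put $d=p+\log\log(4n)$. If $n\epsilon^2\le d$, take $\alpha=\frac12$ and note that $\epsilon\le\epsilon^\gamma(d/n)^{(1-\gamma)/2}$. Otherwise take $\alpha=\frac12\wedge(d/(n\epsilon^2))^\gamma$. If this value is below $1/n$, then \eqref{eq:adaptt} exceeds one and there is nothing to prove. \qed

\subsection{Proof of Theorem~\ref{thm:adaptlow}}\label{app:adaptlow}

By \eqref{eq:mt}, there is $C_2\ge1$ with $\sqrt q\,m_G(\alpha)\le C_2\alpha^{-\beta}$ for $\alpha\le\frac12$. Put $\lambda=\frac14\log\log n$ and $N=\lfloor\gamma\log n/(8\log\log n)\rfloor$. For $1\le k\le N$, define
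\[
\alpha_k=n^{-\gamma/4}(\log n)^{-2k},\qquad\delta_k=\sqrt{\frac\lambda{n\alpha_k}},\qquad\epsilon_k=C_2\delta_k\alpha_k^{-\beta}=C_2\sqrt{\frac\lambda n}\,\alpha_k^{-1/(2\gamma)}.
\]
Then $n^{-\gamma/2}\le\alpha_k\le n^{-\gamma/4}$. For large $n$, it follows that
\begin{equation}\label{eq:ranges}
\frac{4\log n}{\sqrt n}\le\delta_k\le\frac12,\qquad n^{-3/8}\le\epsilon_k\le1,\qquad\delta_k=C_2^{-\gamma}\epsilon_k^\gamma\Big(\frac\lambda n\Big)^{\frac{1-\gamma}2}.
\end{equation}
Fix a unit vector $v$, and let $\Sigma_k=\Sigma_{v,\delta_k}$ and $Q_k=Q_{v,\delta_k,\alpha_k}$. Lemma~\ref{lem:splice} gives $Q_k\in\cP_{\epsilon_k,0}(\Sigma_k,G^\sharp)$.

We claim that $\frac1N\sum_kQ_k^{\otimes n}$ is close to $P_I^{\otimes n}$ in total variation. By data processing, we may assume that the pairs $(T,Z')$ in \eqref{eq:splice} are observed. The likelihood ratio of one observation is then
\[
\Lambda_k=\one\{T>\alpha_k\}+\one\{T\le\alpha_k\}\,\ell_k(Z'),\qquad\ell_k=\frac{d\mathcal N(0,\Sigma_k)}{d\mathcal N(0,I)}.
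\]
Under the null distribution, a Gaussian integral and $\|D_v\|_F\le1$ give
\[
\E\,\ell_j\ell_k=\det(I-\delta_j\delta_kD_v^2)^{-1/2}\le e^{\delta_j\delta_k}\le1+2\delta_j\delta_k.
\]
For $j\le k$, we have $\E\Lambda_j\Lambda_k=1+\alpha_k(\E\,\ell_j\ell_k-1)$, and hence
\[
(\E\Lambda_j\Lambda_k)^n\le\exp(2n\alpha_k\delta_j\delta_k)=\exp\big(2\lambda(\log n)^{-(k-j)}\big).
\]
The $\chi^2$-divergence of the mixture from the null is therefore at most
\[
\frac{e^{2\lambda}}N+e^{2\lambda/\log n}-1.
\]
Since $e^{2\lambda}=\sqrt{\log n}$, this tends to zero, uniformly in $p$. This proves the claim.

For large $n$, the event $\{\|\Sh-I\|_2\le(\log n)/\sqrt n\}$ thus has probability at least $\frac12$ under the mixture, and so under some $Q_k^{\otimes n}$. On that event, $\|\Sh-\Sigma_k\|_2\ge\delta_k/2-\delta_k/4=\delta_k/4$. The identity in \eqref{eq:ranges} completes the proof. \qed

\section{Proofs for the W-GAN}\label{app:gan}

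\subsection{Proof of Theorem~\ref{thm:trade}}

Take $\alpha=1/(2K)$ and $\delta=\min\{\frac12,\epsilon/(\sqrt q\,m_G(\alpha))\}$. For any unit vector $v$, let $\Ss=\Sigma_{v,\delta}$ and $P=Q_{v,\delta,\alpha}$. By Lemma~\ref{lem:splice}, $P\in\cP_{\epsilon,0}(\Ss,G^\sharp)$ and $K\cdot\TV(P,P_I)\le\delta/4$.

We may assume $s<\delta/4$, since otherwise the conclusion is trivial. The hypothesis then gives $\|\Sh-I\|_2\le\delta/4+s$ with probability at least $1-\omega$. Since $\|\Ss-I\|_2\ge\delta/2$, the triangle inequality gives $\|\Sh-\Ss\|_2\ge\delta/4-s$. \qed

\subsection{Proof of Corollary~\ref{cor:gan}}

We verify the hypothesis of Theorem~\ref{thm:trade}. Let $d(P,Q)=\sup_{f\in\mathcal D_e(B,L)}|Pf-Qf|$. The networks take values in $[-2,2]$, so $d\le4\,\TV$. We use \cite[Lemma 2]{LL}, which applies to this first layer as noted in the proof of their Theorem 14. It states that for any $P$, with probability at least $1-e^{-t}$,
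\[
d(P_n,P)\le\Delta_n:=C\big(2^L\sqrt{p/n}+\sqrt{t/n}\big),
\]
where $C$ is an absolute constant. On this event, the fitted distribution $\widehat P$ satisfies
\[
d(\widehat P,P_I)\le2d(P_n,P_I)\le8\,\TV(P,P_I)+2\Delta_n.
\]

The class contains $f_w(x)=2\min\{(w^Tx)_+,1\}$ for every $\|w\|_2\le B$. With $S=\zeta Z_1$, we have $P_If_w=\E\min\{\|w\|_2|S|,1\}$.

Let $\kappa=(\lambda_{\min}(\Sh)/\lambda_{\max}(\Sh))^{1/2}$. Choose an eigenvector $w_1$ of length $B$ for the smallest eigenvalue and an eigenvector $w_2$ of length $\kappa B$ for the largest. Then $w_1^T\Sh w_1=w_2^T\Sh w_2$, so $\widehat Pf_{w_1}=\widehat Pf_{w_2}$ whatever the fitted radial law is. It follows that
\[
2d(\widehat P,P_I)\ge P_If_{w_1}-P_If_{w_2}\ge(1-\kappa)a_B,\qquad a_B:=\E\big[B|S|\one\{B|S|\le1\}\big]\in(0,1].
\]

Because $\tr\Sh=p$, we have $\|\Sh-I\|_2\le\kappa^{-2}-1$. Considering the cases $\kappa\ge\frac78$ and $\kappa<\frac78$ gives $\|\Sh-I\|_2\wedge1\le8(1-\kappa)$. Theorem~\ref{thm:trade} therefore applies with $K=128/a_B$, $s=32\Delta_n/a_B$ and $\omega=e^{-t}$. The number $a_B$ depends only on $G$ and $B$, and the pair $(\Ss,P)$ constructed in the proof of that theorem does not depend on $n$ or $t$. \qed

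\end{document}
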